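\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bh}{\mathbf{h}}

\begin{document}
\title{Identifiability of Bivariate Competing Risks Models with Non-parametric
Frailty: A Short Proof, Counterexamples and Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} Ghosh, Dewanji and Das (2024c) state that four frailty models
for bivariate failure times with competing risks are identifiable when the
baseline hazards lie in a parametric class and the frailties have mean one. We
give a short proof for the shared and the correlated frailty models under the
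same hypotheses. It uses one two-sided bound and the Weierstrass approximation
theorem, and the bound identifies the baseline parameters in all four models.
For the two cause-specific models the statement cannot be proved at full
strength, because it is false whenever there are at least two causes. We give
counterexamples and prove corrected statements.

\section{Introduction}

Frailty variables are a standard way to link two failure times that are subject
to competing risks (Bandeen-Roche and Liang, 2002; Gorfine and Hsu, 2011).
Identifiability fails if both the baseline hazards and the frailty distribution
are left unspecified (Ghosh et al., 2024b). Ghosh et al.\ (2024c), henceforth
GDD, leave the frailty distribution arbitrary and take the baseline hazards from
the parametric class of Ghosh et al.\ (2024a). Their main result has four parts,
Theorems 2.1, 3.1, 4.1 and 5.1. These assert identifiability under shared,
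correlated, shared cause-specific and correlated cause-specific frailty,
respectively. In each model GDD first find the baseline parameters from a ratio
of sub-densities near time zero, following Heckman and Singer (1984). They then
find the frailty distribution from the uniqueness theorems for Laplace
transforms that Lin and Dou (2021) derive from the M\"untz--Sz\'asz theorem.

We keep these two stages and shorten both. The first becomes a single
inequality, valid for all four models, with no differentiation and no case
analysis. The second needs only polynomial approximation. This proves the first
two parts in full. \emph{The last two parts are false as stated}, except when
there is only one cause, in which case they reduce to the first two. We are not
aware of an earlier correction.

Let $T_k$ be the failure time of individual $k=1,2$, and let
$J_k\in\{1,\dots,L_k\}$ be its cause. Individual $k$ has a vector
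$\beps^{(k)}=(\epsilon^{(k)}_1,\dots,\epsilon^{(k)}_{L_k})$ of strictly positive
frailties. Given $\beps=(\beps^{(1)},\beps^{(2)})$, the pairs $(T_1,J_1)$ and
$(T_2,J_2)$ are independent, with cause-specific hazards
$\epsilon^{(k)}_j h^{(k)}_j(t)$. Each baseline hazard $h^{(k)}_j$ has the form
\begin{equation}\label{class}
h(t;\gamma,\alpha)=a(\gamma,\alpha)\,t^{\gamma-1}\,b(t;\gamma,\alpha),\qquad t>0,
\end{equation}
with its own parameters $\gamma=\gamma^{(k)}_j>0$ and $\alpha=\alpha^{(k)}_j>0$.
Here $a$ and $b$ are given positive functions, $a(\gamma,\cdot)$ is one-to-one,
and $b(t;\gamma,\alpha)\to1$ as $t\to0+$. The vector of all the baseline
parameters is $\bxi\in\boldsymbol{\Xi}$. The cumulative hazards
$H^{(k)}_j(t)=\int_0^t h^{(k)}_j(u)\,du$ are finite, continuous and strictly
increasing. Since $b\to1$,
\begin{equation}\label{power}
H^{(k)}_j(t)\sim\frac{a(\gamma,\alpha)}{\gamma}\,t^{\gamma}\quad\text{as }t\to0+,
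\qquad (\gamma,\alpha)=(\gamma^{(k)}_j,\alpha^{(k)}_j).
\end{equation}
Put $\bH^{(k)}=(H^{(k)}_1,\dots,H^{(k)}_{L_k})$ and
$\Lambda^{(k)}=\sum_jH^{(k)}_j$. The conditional survival and sub-distribution
functions are
\begin{equation}\label{cond}
S^{(k)}(t\mid\beps)=\exp\big[-\beps^{(k)}\cdot\bH^{(k)}(t)\big],\qquad
F^{(k)}_j(t\mid\beps)=\int_0^t\epsilon^{(k)}_jh^{(k)}_j(u)\,S^{(k)}(u\mid\beps)\,du .
\end{equation}
If the frailties have distribution $G$, the joint sub-distribution functions are
\begin{equation}\label{joint}
F_{j_1j_2}(t_1,t_2;\bxi,G)=\Pr[T_1\le t_1,T_2\le t_2,J_1=j_1,J_2=j_2]
=\E\big[F^{(1)}_{j_1}(t_1\mid\beps)\,F^{(2)}_{j_2}(t_2\mid\beps)\big].
\end{equation}

Throughout, all candidate pairs $(\bxi,G)$ are assumed to satisfy
\begin{equation}\label{A}
\E\,\epsilon^{(k)}_j=1\quad\text{and}\quad
\lim_{t\to\infty}\Lambda^{(k)}(t)=\infty\qquad\text{for all }j,k.
\end{equation}
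These are the hypotheses of GDD for the first two models. For the other two, GDD
require each $H^{(k)}_j$ to diverge. Our positive results do not need this, and
our counterexamples remain valid when it is imposed. Each model is specified by
a family $\mathcal G$ of frailty distributions.

\begin{definition}
A model is identifiable at $\bxi$ if, for all
$\tilde{\bxi}\in\boldsymbol{\Xi}$ and $G,\tilde G\in\mathcal G$, the identities
\[
F_{j_1j_2}(t_1,t_2;\bxi,G)=F_{j_1j_2}(t_1,t_2;\tilde{\bxi},\tilde G)
\qquad\text{for all }j_1,j_2\text{ and all }t_1,t_2>0
\]
force $\tilde{\bxi}=\bxi$ and $\tilde G=G$. It is identifiable if this holds at
every $\bxi\in\boldsymbol{\Xi}$.
\end{definition}

The second notion is the one used by GDD. By (\ref{A}) and the positivity of the
frailties, $T_1$ and $T_2$ are almost surely finite. Hence the functions
(\ref{joint}) determine the law of $(T_1,J_1,T_2,J_2)$, which we call the
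\emph{observed law}.

Sections 2 and 3 contain the whole of the short proof. Sections 4 and 5 each
give a counterexample and then a corrected theorem. Section 6 concludes.

\section{Non-parametric shared frailty model}

In this model all the $\epsilon^{(k)}_j$ equal one variable $\epsilon$, and
$\mathcal G$ consists of the laws on $(0,\infty)$ with mean one. The two lemmas
below do not use this structure and serve for all four models.

\begin{lemma}\label{base}
For any joint distribution of the frailties, under (\ref{A}), the observed law
determines $\bxi$.
\end{lemma}

\begin{proof}
Fix $j$ and $k$. In the integral in (\ref{cond}) we have
$S^{(k)}(t\mid\beps)\le S^{(k)}(u\mid\beps)\le1$. Taking expectations gives
\begin{equation}\label{bound}
\E\big[\epsilon^{(k)}_jS^{(k)}(t\mid\beps)\big]\ \le\
\frac{\Pr[T_k\le t,\ J_k=j]}{H^{(k)}_j(t)}\ \le\ \E\,\epsilon^{(k)}_j=1 .
\end{equation}
As $t\to0+$, the left side tends to $1$ by monotone convergence. So
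$\Pr[T_k\le t,J_k=j]\sim a(\gamma,\alpha)t^\gamma/\gamma$ by (\ref{power}). The
exponent gives $\gamma$. The coefficient then gives $a(\gamma,\alpha)$, and
hence $\alpha$.
\end{proof}

The second lemma is Hausdorff's classical uniqueness argument for moments.

\begin{lemma}\label{moments}
The law of a random vector $Z$ in $(0,\infty)^d$ is determined by the numbers
$\E\,e^{-n\cdot Z}$, $n\in\{0,1,2,\dots\}^d$.
\end{lemma}

\begin{proof}
These are the mixed moments of $(e^{-Z_1},\dots,e^{-Z_d})\in[0,1]^d$, and
polynomials are dense in $C([0,1]^d)$ by the Weierstrass theorem.
\end{proof}

\begin{theorem}
Under (\ref{A}), the shared frailty model is identifiable.
\end{theorem}

\begin{proof}
Lemma \ref{base} determines $\bxi$, and with it the increasing bijection
$\Lambda^{(1)}$ of $[0,\infty)$. By (\ref{cond}),
$\Pr[\Lambda^{(1)}(T_1)>n]=\E\,e^{-n\epsilon}$ for all $n\ge0$. Lemma
\ref{moments} now determines $G$.
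\end{proof}

\section{Non-parametric correlated frailty model}

Here $\epsilon^{(k)}_j=\epsilon^{(k)}$ for every $j$, and $\mathcal G$ consists
of the laws of $(\epsilon^{(1)},\epsilon^{(2)})$ on $(0,\infty)^2$ with both
means equal to one.

\begin{theorem}
Under (\ref{A}), the correlated frailty model is identifiable.
\end{theorem}

\begin{proof}
Lemma \ref{base} determines $\bxi$, and with it the increasing bijections
$\Lambda^{(1)}$ and $\Lambda^{(2)}$ of $[0,\infty)$. By (\ref{cond}) and
conditional independence,
\[
\Pr\big[\Lambda^{(1)}(T_1)>m,\ \Lambda^{(2)}(T_2)>n\big]
=\E\,e^{-m\epsilon^{(1)}-n\epsilon^{(2)}}\qquad\text{for all }m,n\ge0 .
\]
Lemma \ref{moments} now determines $G$.
\end{proof}

It matters that $m$ and $n$ vary separately. GDD use only the points $(n,n)$,
and these determine only the law of $\epsilon^{(1)}+\epsilon^{(2)}$. Theorems 3
and 5 of Lin and Dou (2021) need a product grid, with the index chosen
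separately in each coordinate; see also Kosti\'c (2025, Example 2.10). In the
present model the full grid is available, so the gap is harmless. The same step
occurs in the next two models, where it cannot be repaired.

\section{Non-parametric shared cause-specific frailty model}

Now $L_1=L_2=L$ and $\beps^{(1)}=\beps^{(2)}=(\epsilon_1,\dots,\epsilon_L)$. The
family $\mathcal G$ consists of the laws on $(0,\infty)^L$ with all means equal
to one. If $\phi_G$ is the Laplace transform of $G$, then
\begin{equation}\label{surv4}
\Pr[T_1>t_1,T_2>t_2]=\phi_G\big(\bH^{(1)}(t_1)+\bH^{(2)}(t_2)\big).
\end{equation}
Call $\bxi$ \emph{degenerate} if some nonzero $v\in\mathbb R^L$ satisfies
$v\cdot\bH^{(1)}(t)=v\cdot\bH^{(2)}(t)=0$ for all $t>0$. When $L\ge2$, every
family (\ref{class}) has degenerate parameter values: give causes 1 and 2 the
same parameters and take $v=(1,-1,0,\dots,0)$. With exponential baseline hazards
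and $L\ge3$, every $\bxi$ is degenerate, since $v$ need only solve two
homogeneous linear equations.

\begin{theorem}\label{counter4}
The shared cause-specific frailty model is not identifiable at any degenerate
$\bxi$, even among frailty laws with at most three support points. Hence
Theorem 4.1 of GDD is false for every $L\ge2$.
\end{theorem}

\begin{proof}
Scale $v$ so that $\max_j|v_j|=1$. Let $\epsilon_j=1+Xv_j$, where $X$ has mean
zero and $|X|\le1/2$. These frailties are positive and have mean one. By
degeneracy, $S^{(k)}(t\mid\beps)=e^{-\Lambda^{(k)}(t)}$ does not depend on $X$.
So (\ref{joint}) becomes
\[
F_{j_1j_2}(t_1,t_2;\bxi,G)=\big(1+v_{j_1}v_{j_2}\,\E X^2\big)
\prod_{k=1}^2\int_0^{t_k}h^{(k)}_{j_k}(u)\,e^{-\Lambda^{(k)}(u)}\,du ,
\]
which depends on the law of $X$ only through $\E X^2$. For $G$, let
$X=\pm1/4$ with probability $1/2$ each. For $\tilde G$, let $X=\pm1/2$ with
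probability $1/8$ each and $X=0$ with probability $3/4$. Then $G\ne\tilde G$,
and $\E X^2=1/16$ in both cases.
\end{proof}

For example, take $L=2$, all baseline hazards equal to $1$, and
$(\epsilon_1,\epsilon_2)=(1+X,1-X)$. Both laws of $X$ give
\[
F_{j_1j_2}(t_1,t_2)=\frac{16+(-1)^{j_1+j_2}}{64}\,(1-e^{-2t_1})(1-e^{-2t_2}).
\]

The assertion of GDD does hold for almost all shape parameters. Say that
individual $k$ has \emph{rationally independent shapes} if
$\gamma^{(k)}_1,\dots,\gamma^{(k)}_L$ are linearly independent over $\mathbb Q$.
This fails only on a countable union of hyperplanes. The next lemma is the
familiar fact that rationally independent weights single out one leading
monomial of a power series.

\begin{lemma}\label{curve}
Suppose that individual $k$ has rationally independent shapes. Let $D$ be real
analytic on a connected open set $U\subset\mathbb R^L$ containing $0$. If
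$D(\bH^{(k)}(t))=0$ for all small $t>0$, then $D=0$ on $U$.
\end{lemma}

\begin{proof}
Drop the superscript $k$, put $\gamma=(\gamma_1,\dots,\gamma_L)$, and write
(\ref{power}) as $H_j(t)\sim c_jt^{\gamma_j}$ with $c_j>0$. Suppose that
$D\not\equiv0$, so that its Taylor series $\sum_nd_nx^n$ at $0$ is nonzero. The
numbers $n\cdot\gamma$ are distinct for distinct multi-indices $n$, and only
finitely many lie below any bound. So a unique $m$ minimizes $n\cdot\gamma$
subject to $d_n\ne0$. Choose an integer $N$ with
$N\min_j\gamma_j>m\cdot\gamma$. Substituting $x=\bH(t)$ in
$D(x)=\sum_{|n|<N}d_nx^n+O(\|x\|^N)$ gives
$D(\bH(t))\sim d_mc^m\,t^{m\cdot\gamma}$. This is nonzero for small $t>0$, a
contradiction.
\end{proof}

\begin{theorem}\label{fix4}
Under (\ref{A}), the shared cause-specific frailty model is identifiable at
$\bxi$ in each of the following cases:
\begin{enumerate}
\item[(a)] at least one individual has rationally independent shapes;
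\item[(b)] $L=2$ and $\bxi$ is not degenerate.
\end{enumerate}
In particular, for $L=2$ it is identifiable at $\bxi$ if and only if $\bxi$ is
not degenerate.
\end{theorem}

\begin{proof}
Let $(\bxi,G)$ and $(\tilde{\bxi},\tilde G)$ give the same observed law. Then
$\tilde{\bxi}=\bxi$ by Lemma \ref{base}. The function $D=\phi_G-\phi_{\tilde G}$
is real analytic on $(0,\infty)^L$ and continuous on $[0,\infty)^L$. By
(\ref{surv4}),
\begin{equation}\label{zero}
D\big(\bH^{(1)}(t_1)+\bH^{(2)}(t_2)\big)=0\qquad\text{for all }t_1,t_2>0 .
\end{equation}
By Lemma \ref{moments} it suffices to show that $D\equiv0$.

(a) By symmetry, suppose that the individual is $k=1$. The point
$s_0=\bH^{(2)}(1)$ lies in $(0,\infty)^L$. Apply Lemma \ref{curve} to
$x\mapsto D(s_0+x)$ on $U=(0,\infty)^L-s_0$.

(b) For almost every $t$, the function $\bH^{(k)}$ is differentiable at $t$ with
derivative $\bh^{(k)}(t)=(h^{(k)}_1(t),h^{(k)}_2(t))\ne0$. We can choose such
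points $t_1$ for $k=1$ and $t_2$ for $k=2$ so that $\bh^{(1)}(t_1)$ and
$\bh^{(2)}(t_2)$ are linearly independent. Otherwise all these derivatives would
lie on one line through $0$, and a normal $v$ to that line would, on
integration, make $\bxi$ degenerate.

Suppose that $D\not\equiv0$. Let $Q$, of degree $r$, be the lowest nonzero
homogeneous part of the Taylor series of $D$ at
$\bH^{(1)}(t_1)+\bH^{(2)}(t_2)$. For real $u_1,u_2$, evaluate (\ref{zero}) at
$(t_1+\eta u_1,\,t_2+\eta u_2)$, divide by $\eta^r$, and let $\eta\to0+$. This
gives $Q\big(u_1\bh^{(1)}(t_1)+u_2\bh^{(2)}(t_2)\big)=0$. These vectors fill
$\mathbb R^2$, so $Q=0$, a contradiction.

The last assertion follows from (b) and Theorem \ref{counter4}.
\end{proof}

The idea behind (b), that two failure times can move the argument of the Laplace
transform in two independent directions, comes from the multiple-spell analysis
of Abbring and van den Berg (2003). Heckman and Honor\'e (1989) obtain such
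variation from covariates.

\section{Non-parametric correlated cause-specific frailty model}

Again $L_1=L_2=L$, but $\mathcal G$ now consists of all laws of
$(\beps^{(1)},\beps^{(2)})$ on $(0,\infty)^{2L}$ with all means equal to one.
The joint survival function is
\begin{equation}\label{surv5}
\Pr[T_1>t_1,T_2>t_2]=\phi_G\big(\bH^{(1)}(t_1),\bH^{(2)}(t_2)\big).
\end{equation}
This model contains the previous one, so Theorem \ref{counter4} applies to it.
It also fails in a stronger way: in the Weibull family it is identifiable at no
parameter value. To show this we build a Laplace transform that has a factor
vanishing where the transform is observed. Kosti\'c (2025, Example 2.10) uses
this device for straight lines.

\begin{theorem}\label{counter5}
Let $L\ge2$. The correlated cause-specific frailty model is not identifiable at
$\bxi$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\bxi$ is degenerate;
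\item[(b)] $H^{(1)}_j(t)=c_jt^{\gamma_j}$ for $j=1,2$, with any
$c_j,\gamma_j>0$.
\end{enumerate}
Hence Theorem 5.1 of GDD is false for every $L\ge2$.
\end{theorem}

\begin{proof}
Part (a) follows from Theorem \ref{counter4}. For (b), write $H_j=H^{(1)}_j$.
Choose $N$ so that $p=N\gamma_2>1$ and $q=N\gamma_1>1$, and choose
$M>2\max(p,q)$. Put
\[
D(s_1,s_2)=\frac{\big[(s_1/c_1)^p-(s_2/c_2)^q\big]^2}{(1+s_1)^M(1+s_2)^M},
\qquad s_1,s_2\ge0 .
\]
The bracket vanishes at $(H_1(t),H_2(t))$ for every $t>0$. Hence so do $D$ and
its first partial derivatives.

For $\beta=0$ or $1<\beta<M$, the binomial series for $(1-(1+s)^{-1})^\beta$
gives
\[
\frac{s^\beta}{(1+s)^M}=\sum_{n\ge0}(-1)^n\binom{\beta}{n}(1+s)^{-(M-\beta+n)},
\qquad s\ge0 .
\]
Here $(1+s)^{-r}$ is the Laplace transform of a Gamma law with mean $r$. Also
$\sum_n(n+1)|\binom{\beta}{n}|<\infty$, since
$\binom{\beta}{n}=O(n^{-1-\beta})$ and the sum is finite for $\beta=0$. So the
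left side is the Laplace transform of a finite signed measure on $(0,\infty)$
with finite absolute first moment.

On expanding the square, $D$ is a linear combination of three products of such
functions, with $\beta\in\{0,p,2p,q,2q\}$. Thus $D$ is the Laplace transform of
a nonzero finite signed measure $\mu$ on $(0,\infty)^2$ with finite absolute
first moments. The vanishing of $D$ and its derivatives says that
\begin{equation}\label{null}
\int g(z)\,e^{-z_1H_1(t)-z_2H_2(t)}\,d\mu(z)=0
\qquad\text{for }g(z)=1,\ z_1,\ z_2\text{ and all }t>0 .
\end{equation}
By dominated convergence this also holds at $t=0$. So the positive and negative
parts $\mu^+$ and $\mu^-$ have the same mass $\kappa$ and the same first moments
$m_1,m_2$. Multiply $\mu$ by a small positive constant so that
$\kappa,m_1,m_2<1$, and put $w_j=(1-m_j)/(1-\kappa)$. Then
\[
\nu^\pm=\mu^\pm+(1-\kappa)\,\delta_{(w_1,w_2)}
\]
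are distinct probability laws on $(0,\infty)^2$, both with mean $(1,1)$.

Give $(\epsilon^{(1)}_1,\epsilon^{(1)}_2)$ the law $\nu^+$ or $\nu^-$, and set
all other frailties equal to $1$. Since $\nu^+-\nu^-=\mu$, equations
(\ref{cond}) and (\ref{null}) and Fubini's theorem show that
$\E\,F^{(1)}_j(t\mid\beps)$ is the same under both laws, for every $j$ and $t$.
The functions $F^{(2)}_j(t\mid\beps)$ are not random. So (\ref{joint}) is the
same under both laws.
\end{proof}

In the Weibull family, therefore, a correction must restrict the frailty
distribution. A condition on its tails is enough when the shapes are rationally
independent.

\begin{theorem}\label{fix5}
Restrict $\mathcal G$ to laws with
$\E\exp\big(\delta\sum_{j,k}\epsilon^{(k)}_j\big)<\infty$ for some $\delta>0$,
which may depend on the law. Under (\ref{A}), the correlated cause-specific
frailty model is then identifiable at every $\bxi$ for which both individuals
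have rationally independent shapes.
\end{theorem}

\begin{proof}
Let $(\bxi,G)$ and $(\tilde{\bxi},\tilde G)$ give the same observed law. Then
$\tilde{\bxi}=\bxi$ by Lemma \ref{base}. For some $\delta>0$, the function
$D=\phi_G-\phi_{\tilde G}$ is real analytic on $U\times U$, where
$U=(-\delta,\infty)^L$. By (\ref{surv5}),
$D(\bH^{(1)}(t_1),\bH^{(2)}(t_2))=0$ for all $t_1,t_2>0$. Lemma \ref{curve} in
the first argument gives $D(s,\bH^{(2)}(t_2))=0$ for all $s\in U$ and $t_2>0$.
Lemma \ref{curve} in the second argument then gives $D\equiv0$. By Lemma
\ref{moments}, $G=\tilde G$.
\end{proof}

Neither added hypothesis can simply be dropped. The frailties in Theorem
\ref{counter5}(a) are bounded, and the shapes in Theorem \ref{counter5}(b) may
be rationally independent.

\section{Concluding Remarks}

The bound (\ref{bound}) identifies the baseline parameters in all four models.
When the frailty does not depend on the cause, a change of time scale then turns
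the observed law into the Laplace transform of the frailty, and identifiability
follows. When the frailty depends on the cause, the transform is observed only
on a set with two parameters, and this need not determine it. Our
counterexamples concern non-parametric frailty only. They do not contradict the
results for Gamma frailty in Ghosh et al.\ (2024a,b).

For $L\ge2$, Theorems \ref{fix4} and \ref{fix5} are necessarily weaker than the
statements of GDD that they replace. The criterion for the shared cause-specific
model with two causes is exact. For that model with $L\ge3$, and for the
correlated cause-specific model with $L\ge2$, we have given sufficient
conditions and counterexamples but not a complete characterization.

\section{References}

\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}
\setlength{\itemsep}{0pt}}
\item Abbring, J. H., and van den Berg, G. J. (2003). The identifiability of the
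mixed proportional hazards competing risks model. Journal of the Royal
Statistical Society, Series B, 65(3), 701--710.
\item Bandeen-Roche, K., and Liang, K. Y. (2002). Modelling multivariate failure
time associations in the presence of a competing risk. Biometrika, 89(2),
299--314.
\item Ghosh, B., Dewanji, A., and Das, S. (2024a). Parametric analysis of
bivariate current status data with competing risks using frailty model.
arXiv:2405.05773.
\item Ghosh, B., Dewanji, A., and Das, S. (2024b). Model identifiability for
bivariate failure time data with competing risk: non-parametric cause-specific
hazards and Gamma frailty. arXiv:2405.07722.
\item Ghosh, B., Dewanji, A., and Das, S. (2024c). Model identifiability for
bivariate failure time data with competing risks: parametric cause-specific
hazards and non-parametric frailty. arXiv preprint, July 2024.
\item Gorfine, M., and Hsu, L. (2011). Frailty-based competing risks model for
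multivariate survival data. Biometrics, 67(2), 415--426.
\item Heckman, J. J., and Honor\'e, B. E. (1989). The identifiability of the
competing risks model. Biometrika, 76(2), 325--330.
\item Heckman, J., and Singer, B. (1984). The identifiability of the
proportional hazard model. The Review of Economic Studies, 51(2), 231--241.
\item Kosti\'c, M. (2025). Uniqueness sequences for multidimensional
vector-valued Laplace transform. arXiv:2510.17485.
\item Lin, G. D., and Dou, X. (2021). An identity for two integral transforms
applied to the uniqueness of a distribution via its Laplace--Stieltjes
transform. Statistics, 55(2), 367--385.
\end{list}

\end{document}
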